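# OPTIMAL NUMBER OF SUBSAMPLING STEPS FOR LEAST PRODUCT RELATIVE ERROR ESTIMATION IN THE FUNCTIONAL MULTIPLICATIVE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to logarithmic factors, how many adaptive subsampling steps are needed to approach the full-data minimum of the unpenalized least product relative error criterion. There are $n$ observations and $K$ spline coefficients, with $n^{\varepsilon}\le K\le 2n^{1/4}$. The data are accessed only through $r\ge K^{3/2}$ weighted draws with replacement. We take the worst case over data sets with a well-conditioned design, a bounded eighth sample moment of the covariates and a bounded sixth sample moment of the relative errors. The answer is $1+Q^{1/3}$, where
$$Q=\min\{K,\ K^2n^{1/4}r^{-5/4},\ K^5n^{5/4}r^{-21/4}\}.$$
The critical subsample size is therefore $\min\{n^{1/5}K^{8/5},\,n^{5/21}K^{20/21}\}$. Polynomially above it, eight steps suffice. Polynomially below it, every procedure with a bounded number of steps has mean product relative error above $n$ on some data set whose responses are all within a factor 3 of the full-data fit.

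*Key words and phrases:* Adaptive sampling, functional multiplicative model, least product relative error, lower bound, optimal subsampling.

## 1. Introduction

A positive response that depends on a curve is often described by the multiplicative model
$$y=\exp\Big(\int_0^1X(t)\beta(t)\,dt\Big)\epsilon .$$
Yan and Li (2023) fitted this model with splines and the least product relative error (LPRE) criterion of Chen et al. (2016). For massive data they proposed a two-step algorithm, following Wang, Zhu and Ma (2018). A pilot fit determines sampling probabilities, and a second subsample gives the estimate. Their theory assumes eight moments of $X$ and six moments of $\epsilon+\epsilon^{-1}$, and it measures the mean square distance to the full-data fit.

The LPRE criterion is exponential in the residuals, so a small mean square distance does not imply a small value of the criterion. We ask whether better probabilities, another estimator or further pilot steps can give this stronger guarantee.

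Several authors have improved two-step subsampling. For example, Fan et al. (2022) and Su, Wang and Wang (2023) reduced its asymptotic variance by using full-data moments. For lower bounds, Munteanu et al. (2018) and Lie and Munteanu (2024) studied summaries that must preserve a logistic or Poisson loss. Assadi, Karpov and Zhang (2019) proved multi-pass lower bounds for linear programs of fixed dimension. For algorithms, Carmon et al. (2020) accelerated convex minimization by fits on small balls. Later, Jambulapati, Liu and Sidford (2022) approximated Chebyshev regression with about $K^{1/3}$ weighted least squares fits to the full data. To our knowledge, the number of subsampling steps required under moment conditions has not been determined.

We determine it up to logarithmic factors, in the worst case over data satisfying sample moment and eigenvalue conditions, for procedures that only sample. For $K$ of order $n^{1/4}$, the choice in the subsampling simulations of Yan and Li, the critical size is $n^{10/21}$. This lies inside their range $r=o(K^2)$.

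The lower bound hides a chain of correlated curves among decoys. Information that is uncovered one piece per round goes back to Nemirovski (1994), and a long path gives a cube-root barrier for the flow algorithm of Christiano et al. (2011). Here there are two further difficulties. The full-data fit must have moderate residuals, and the subsample is large enough to contain many links of the chain by accident. We handle the second by combining a cyclic symmetry with the binary search argument of Ergün et al. (2000).

Section 2 gives the conditions and the class of procedures. Section 3 presents the lower bound, the algorithm and the critical size. The proofs are in the Supplementary Materials below.

## 2. LPRE estimation from subsamples

### 2.1 Estimation

Let $B(t)$ be a known basis of a spline space of dimension $K$. Write
$$\beta(t)=B(t)^T\theta,\qquad a_i=\int_0^1x_i(t)B(t)\,dt,\qquad e_i(\theta)=\log y_i-a_i^T\theta .$$
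Every vector in $\mathbb R^K$ is the score vector $a_i$ of exactly one curve in the spline space. Let $|\cdot|$ be the Euclidean norm and let $P[h]=n^{-1}\sum_i h_i$. The mean product relative error is
$$L(\theta)=\frac1n\sum_{i=1}^n\frac{\{y_i-\exp(a_i^T\theta)\}^2}{y_i\exp(a_i^T\theta)}=2P[\cosh e(\theta)]-2 .$$
Denote its minimizer by $\hat\theta$, and put
$$b_i=|a_i|/\sqrt K,\qquad c_i=\cosh e_i(\hat\theta),\qquad \ell=\log n .$$

Fix $M\ge25$ and $\varepsilon>0$, and let $r$ be the total subsample size. We use the following conditions.

**(C.1):** $P[b^8]\le M$.

**(C.2):** $M^{-1}I\preceq P[aa^T]\preceq MI$.

**(C.3):** $P[c^6]\le M$.

**(C.4):** $n^\varepsilon\le K\le2n^{1/4}$ and $r\ge K^{3/2}$.

A data set is *regular* if it satisfies (C.1)–(C.3).

**Remark 1.** Conditions (C.1) and (C.3) are sample analogues of (H.1) and (H.4) in Yan and Li (2023). If $B/\sqrt K$ is orthonormal, then $b_i\le\|x_i\|_8$. Condition (C.2) is additional and says that the scores are roughly standardized. It strengthens the lower bound and restricts the upper bound. The data are treated as fixed, and their conditional moment restriction (H.3) is not imposed.

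### 2.2 Subsampling procedures

A *procedure with $S$ steps and budget $r$* repeats the following at most $S$ times.

1. **Weighting.** Using its earlier draws and its own randomness, it chooses a number of draws and an arbitrary measurable function $w(x,y)\ge0$.
2. **Sampling.** It receives that many independent draws. Each reports the value $(x_i,y_i)$, where $i$ has probability $w(x_i,y_i)/W$ and $W=\sum_iw(x_i,y_i)$. If $W=0$, nothing is reported.

The procedure makes at most $r$ draws on every history. It then returns an arbitrary function of what it has seen. Computation is unrestricted.

Exact full-data sums are not reported. However, each draw comes with an independent exponential variable of rate $W$, so that $W$ can be estimated.

**Remark 2.** The two-step algorithm of Yan and Li with penalty $\lambda=0$ is such a procedure. For $\lambda>0$, the exact value of $W$ only rescales $\lambda$. Theorem 1 permits a list of outputs, so it also covers the best fit on a grid of rescaled penalties.

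## 3. Optimal number of subsampling steps

### 3.1 Lower bound

Put $q=K/r$ and $\sigma^2=q(n/r)^{1/4}$. Since $nq^4=r\sigma^8$ and $r\ge K$,
$$Q:=\min\{K,\ K^2n^{1/4}r^{-5/4},\ K^5n^{5/4}r^{-21/4}\}=\min(K,nq^4)\min(1,\sigma^2).\tag{3.1}$$
All limits are as $n\to\infty$, uniformly under (C.4).

**Theorem 1.** *Assume (C.4). For every procedure with budget $r$ and $1\le S\le Q^{1/3}/\ell^9$ steps, there is a regular data set with the following properties.*

*(1) $1/3\le y_i\exp(-a_i^T\hat\theta)\le3$ for all $i$, so that $L(\hat\theta)\le4/3$.*

*(2) With probability $1-o(1)$, the output $\tilde\theta$ satisfies $L(\tilde\theta)>n$.*

*This remains true if the procedure returns up to $n$ vectors and $\tilde\theta$ is the best of them.*

**Remark 3.** On the data used in the proof, one pass with $K$ exact counters gives a nearly optimal fit. The obstacle is therefore specific to subsampling and does not come from limited memory.

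### 3.2 A multi-step algorithm and its theoretical properties

When $\sigma\le1$, the algorithm has three stages.

1. **Pilots.** Start from $\tilde\theta=0$ and repeat the following six times, with decreasing values of $p$. Draw with weights
$$w_i=\big[1+b_i^8+\min\{\cosh^6e_i(\tilde\theta),\,1/p\}\big]\,1\{|a_i|\le\sqrt r/\ell^4\}.\tag{3.2}$$
Replace $\tilde\theta$ by the inverse probability weighted LPRE fit.
2. **Large curves.** Collect the observations in $\mathcal J=\{i:b_i^8>n/r\}$.
3. **Local fits.** Sample outside $\mathcal J$ in proportion to $\cosh e_i$ at a current centre. Refit on a ball around this centre, and move the centre by the rule in Lemma 5.

When $\sigma>1$, the first two stages are replaced by the covering construction in Lemma 4.

**Theorem 2.** *Assume (C.4). There is a procedure with budget $r$ and at most $(1+Q^{1/3})\ell^{C}$ steps such that*
$$\Pr\{L(\tilde\theta)\le L(\hat\theta)+1/\ell\}=1-o(1)$$
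*uniformly over regular data sets. Here $C$ is a constant. If $Q\le n^{-\varepsilon}$, eight steps suffice.*

### 3.3 Critical subsample size

Under (C.1)–(C.4), the optimal number of steps is thus $1+Q^{1/3}$, up to powers of $\log n$. This holds whether the goal is $L\le L(\hat\theta)+1/\ell$ or merely $L\le n$. The equation $Q=1$ gives
$$r^*=\min\{n^{1/5}K^{8/5},\ n^{5/21}K^{20/21}\}.$$
If $r\ge n^\varepsilon r^*$, eight steps suffice. If $r\le n^{-\varepsilon}r^*$, polynomially many are necessary.

For $K\sim n^{1/4}$ and $r=n^x$, the result is as follows.

| Range of $x$ | Optimal number of steps |
|---|---|
| $3/8<x\le2/5$ | $n^{1/12+o(1)}$ |
| $2/5\le x\le7/16$ | $n^{(3-5x)/12+o(1)}$ |
| $7/16\le x\le10/21$ | $n^{(10-21x)/12+o(1)}$ |
| $x>10/21$ | at most 8 |

The powers of $\log n$ and the number eight have not been optimized.

## Supplementary Materials

Throughout, $n$ is large, and $C$ denotes constants that depend only on $M$ and $\varepsilon$.

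### S.1 Proof of Theorem 1

The hypothesis gives $Q\ge\ell^{27}$, and hence $r\le2n^{10/21}$. Set
$$k=\min\{K,\lfloor nq^4/\ell^{16}\rfloor\},\qquad N=\lceil r\ell^2\rceil,\qquad \alpha=\sqrt r\,\ell^2,\qquad \rho=\frac1{\alpha\ell},$$
$$\alpha'=\tfrac12\min\{\alpha,\sqrt K(n/N)^{1/8}\},\qquad T=\Big\lfloor\Big(\frac{k\alpha'^2}{36\alpha^2\ell^4}\Big)^{1/3}\Big\rfloor,\qquad\kappa=\alpha'\rho\sqrt{k/T}.$$
By (3.1), $k\ge\ell^{10}$ and $T^3\ge Q\ell^{-25}$. Therefore
$$S=o(T),\qquad T\le k\le N,\qquad \kappa\ge6T\ell .\tag{S.1}$$

Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^K$. Let $u_1,\dots,u_T$ and $u'_0,\dots,u'_N$ be independent standard Gaussian vectors in $\mathbb R^k$. Put
$$u_0=0,\qquad g=T^{-1/2}\sum_{j=1}^Tu_j,\qquad\theta^*=\rho g .$$
The random data set has four groups.

- **Anchors.** For each $l\le k$, there is one observation whose score is $\alpha$ times the $l$th coordinate vector, with $y=1$.
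- **Links.** For $j\le T$, link $j$ has score $\alpha'(u_j-u_{j-1})/\sqrt k$. Link 1 has $\log y=\kappa$, and the others have $y=1$.
- **Decoys.** For $j\le N$, decoy $j$ has score $\alpha'(u'_j-u'_{j-1})/\sqrt k$ and $y=1$.
- **Bulk.** Let $h_l\in\mathbb R^K$, $l\le K$, have entries $\cos(2\pi jl/K)+\sin(2\pi jl/K)$. These vectors are orthogonal, have norm $\sqrt K$, and have entries bounded by $\sqrt2$. Let $\mu_l$ be $h_l^T\theta^*$ truncated to $[-\mu,\mu]$, where $\mu=2\rho\sqrt{k\ell}=o(1)$. Let $m=\lfloor(n-k-T-N)/(2K)\rfloor$, and let $d_l$ be the integer nearest to $m\tanh\mu_l/\tanh1$. The score $h_l$ occurs $m+d_l$ times with $\log y=1$ and $m-d_l$ times with $\log y=-1$.

Note that $|d_l|\le3m\mu$. The remaining observations, fewer than $2K$, have $a=0$ and $y=1$.

**Lemma 1.** *With probability $1-o(1)$, these data are regular and satisfy part (1) of Theorem 1.*

*Proof.* Gaussian tail bounds show that the following hold with probability $1-o(1)$:

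- no $\mu_l$ is truncated;
- $|g|^2\le2k$ and $\max_l|g_l|\le2\sqrt\ell$;
- all links and decoys have norm at most $2\alpha'\le\alpha$.

The anchors then contribute at most 1 to $P[b^8]$, the links and decoys at most 2, and the bulk at most 1. The bulk contributes $(1-o(1))I$ to $P[aa^T]$. The other groups contribute a matrix of norm at most $3N\alpha^2/n=O(r^2\ell^6/n)=o(1)$. This proves (C.1) and (C.2).

Next consider the residuals at $\theta^*$. An anchor has residual $-g_l/\ell=o(1)$. Each decoy, and each link $j\ge2$, is independent of $g$. Given $g$, its residual is a centred Gaussian with variance at most $\ell^{-2}$. The residual of link 1 has mean zero and variance at most $\ell^{-2}$. So, with probability $1-o(1)$, all residuals outside the bulk are uniformly $o(1)$.

For the bulk,
$$(m+d_l)\sinh(1-\mu_l)-(m-d_l)\sinh(1+\mu_l)=2d_l\sinh1\cosh\mu_l-2m\cosh1\sinh\mu_l=O(1).$$
Hence $|\nabla L(\theta^*)|\le C(N\alpha+K^{3/2})/n\le CN\alpha/n$. The Hessian of $L$ is everywhere at least $2P[aa^T]$, so $|\hat\theta-\theta^*|\le CN\alpha/n$.

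Moving from $\theta^*$ to $\hat\theta$ thus changes each residual by at most $CN\alpha^2/n=o(1)$. Therefore $\max_i|e_i(\hat\theta)|\le1+o(1)<\log3$, and $P[c^6]\le(5/3)^6<25$. ∎

On the same event, the counts $d_l$ determine $\theta^*$ to within $O(K/n)$. Since $\alpha K/n\to0$, this also proves Remark 3.

**Lemma 2.** *There is a nonrandom $j_0\le T/2$ such that link $j_0$ is drawn with probability $o(1)$.*

*Proof.* Realize each draw as a race. Give each observation a fresh standard exponential variable $E_i$. Report the observation that minimizes $E_i/w(x_i,y_i)$, together with this minimum. This has the required law and defines the procedure on data sets of any size. Deleting an observation leaves the run unchanged until that observation would first have won.

Let $\tau_j$ be the first step at which link $j$ is drawn, with $\tau_j=\infty$ if it is never drawn. Call a pair $i<j$ *inverted* if $\tau_j\le\tau_i$ and $\tau_j<\infty$. We claim that
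$$\Pr\{(i,j)\text{ is inverted}\}\le3r/N.\tag{S.2}$$

If $(i,j)$ is inverted, link $j$ is still drawn after link $i$ is deleted. Indeed, the steps before $\tau_j$ are unchanged, and link $j$ wins the same race in step $\tau_j$. It therefore suffices to bound the probability that link $j$ is drawn from the data without link $i$.

The successive differences of $u_i,\dots,u_T$ are jointly independent of $u_1,\dots,u_{i-1}$ and $u_i+\dots+u_T$. Thus links $i+1,\dots,T$ are independent of all the other remaining observations. They and the decoys form two independent paths of Gaussian differences, with $y=1$ throughout.

The same law is obtained in another way. Take a cycle of $N+T-i+2$ fresh independent Gaussian vectors, form the scaled differences of neighbours, and delete two suitable differences.

Run the procedure with the whole cycle present. The law of the cycle is invariant under cyclic shifts, and the procedure sees only values. So all members of the cycle have the same probability of being drawn, which is at most $r/N$. If neither of the two extra members is drawn, deleting them changes nothing. A union bound over these two members and the one representing link $j$ proves (S.2).

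Now arrange $1,\dots,T$ in a balanced binary search tree. Call an index *bad* if it forms an inverted pair with one of its at most $\log_2T$ ancestors. By (S.2), the expected number of bad indices is at most $3T(r/N)\log_2T=o(T)$.

Suppose that $i<j$ are not bad and that $\tau_j<\infty$. Their lowest common ancestor $v$ lies in $[i,j]$. If $v<j$, then $\tau_v<\tau_j$. In either case $\tau_v$ is finite, so $\tau_i<\tau_v$ if $i<v$. Hence $\tau_i<\tau_j$.

It follows that at most $S$ drawn links are not bad. By (S.1), the expected number of drawn links is $o(T)$. Averaging over $j\le T/2$ gives $j_0$. ∎

*Completion of the proof.* Let $g'=(T-j_0+1)^{-1/2}\sum_{j\ge j_0}u_j$. Write $\theta_{[k]}$ for the first $k$ coordinates of $\theta$.

Suppose that $L(\theta)\le n$. Then every residual has absolute value at most $3\ell$. The anchors give
$$|\theta_{[k]}|\le3\ell\sqrt k/\alpha=3\ell^2\rho\sqrt k .$$
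Summing the first $j$ links and using (S.1) gives
$$\alpha'u_j^T\theta/\sqrt k\ge\kappa-3j\ell\ge\kappa/2 .$$
Thus $u_j^T\theta\ge\rho k/(2\sqrt T)$ for every $j$, and so $g'^T\theta\ge\rho k/3$. Consequently
$$\theta_{[k]}\ne0\quad\text{and}\quad g'^T\theta/|\theta_{[k]}|\ge\sqrt k/(9\ell^2).\tag{S.3}$$

Let $\mathcal E$ be the event that some output satisfies (S.3). Let $\Pr_1$ be the joint law of the Gaussian vectors and the run when link $j_0$ is deleted. By Lemma 2, the probability that some output has $L\le n$ is at most $\Pr_1(\mathcal E)+o(1)$.

Let $\Pr_0$ be the law when, in addition, every $d_l$ is replaced by zero. Under $\Pr_0$, the data are independent of the standard Gaussian vector $g'$. Hence
$$\Pr\nolimits_0(\mathcal E)\le n\exp\{-k/(162\ell^4)\}\le\exp\{-k/(200\ell^4)\}.$$

To compare the two laws, fix the Gaussian vectors and the past of the run. For an observation value $z$, let $\nu_z$ and $\nu'_z$ be its weight times its multiplicity under $\Pr_1$ and $\Pr_0$. Then $|\nu_z/\nu'_z-1|\le3\mu$. The Kullback–Leibler divergence for one draw, including its exponential variable, is
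$$\frac{\sum_z\{\nu_z\log(\nu_z/\nu_z')-\nu_z+\nu_z'\}}{\sum_z\nu_z}\le\frac{\sum_z(\nu_z-\nu_z')^2/\nu_z'}{\sum_z\nu_z}\le10\mu^2 .$$
By the chain rule, the total divergence is at most $10r\mu^2=40k/\ell^5$. The data processing inequality now gives
$$\Pr\nolimits_1(\mathcal E)\le\frac{40k/\ell^5+\log2}{k/(200\ell^4)}=o(1).$$

The success probability, averaged over the random data, therefore tends to zero. By Lemma 1, some data set satisfying the conclusions of that lemma has success probability $o(1)$. ∎

### S.2 Proof of Theorem 2

Write $X\lesssim Y$ for $X\le\ell^CY$. We may assume $r\le\sqrt n$, because $Q=O(n^{-1/8})$ at $r=\sqrt n$.

We construct a procedure with $\lesssim r$ draws, using only that $K^{3/2}\lesssim r\le\sqrt n$. Running it with $r/\ell^C$ in place of $r$ meets the budget and changes $Q$ by at most a power of $\ell$.

Let $\mathcal I=\{i:|a_i|\le\sqrt r/\ell^4\}$. By (C.1),
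$$P[1_{\mathcal I^c}]\lesssim q^4,\qquad P[|a|^21_{\mathcal I^c}]\lesssim Kq^3\lesssim K^{-1/2}.\tag{S.4}$$
Say that $\theta$ is *$p$-accurate* if $|a_i^T(\theta-\hat\theta)|\le1$ for all but at most $pn$ indices.

**Lemma 3.** *Let $q^2\le p\le1$ and let $\tilde\theta$ be $p$-accurate. Make $r$ draws with weights (3.2), and let $\theta^+$ be the inverse probability weighted LPRE fit. There is a random vector $\zeta$ with the following properties.*

*(1) For each fixed $v$, $|v^T\zeta|\le\ell^2|v|/\sqrt r$ with probability at least $1-n^{-2}$.*

*(2) With probability $1-o(1)$, $|\theta^+-\hat\theta-\zeta|^2\le p^+$ and $\theta^+$ is $p^+$-accurate, where $p^+=\ell^Cqp^{5/12}$.*

*Proof.* By accuracy, (C.1) and (C.3), $\bar w=P[w]\le C$. Define
$$\mathcal G=\{i\in\mathcal I:\ |a_i^T(\tilde\theta-\hat\theta)|\le1,\ c_i^6\le1/p\}.$$
Then $P[1_{\mathcal G^c}]\le Cp$. Moreover, $1+b_i^2\le Cw_i$ on $\mathcal I$, and $c_i^2(1+b_i^2)\le Cw_i$ on $\mathcal G$.

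Put $\hat P[h]=(\bar w/r)\sum_{\rm draws}h_i/w_i$, which is unbiased for $P[h1_{\mathcal I}]$. The fit $\theta^+$ minimizes $\hat P[\cosh e(\theta)]$, and computing it does not require $\bar w$.

In both $\hat P[aa^T]$ and $\hat P[c\,aa^T1_{\mathcal G}]$, each summand has norm at most $Cq$. By (C.2), the total matrix variance is also at most $Cq$. The matrix Bernstein inequality (Tropp, 2012) bounds each deviation from the mean by $C(\sqrt{q\ell}+q\ell)$, with probability $1-o(1)$. With (S.4), this gives
$$(2M)^{-1}I\preceq\hat P[aa^T]\preceq2MI,\qquad\|(\hat P-P)[c\,aa^T1_{\mathcal G}]\|^2\lesssim q.\tag{S.5}$$
By the Cauchy–Schwarz inequality, for every $h$,
$$|P[ha]|^2\le CP[h^2],\qquad|\hat P[ha]|^2\le C\hat P[h^2].\tag{S.6}$$

Let $s_i=\sinh e_i(\hat\theta)$, so that $P[sa]=0$ and $|s_i|\le c_i$. Define
$$H=P[c\,aa^T1_{\mathcal G}]+P[aa^T1_{\mathcal G^c}]\succeq M^{-1}I,\qquad\zeta=H^{-1}(\hat P-P)[sa1_{\mathcal G}].$$
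The variable $v^T\zeta$ has variance at most $C|v|^2/r$. Its independent summands are bounded by $C|v|\sqrt K/r$. Bernstein's inequality proves (1).

Put $d_i=a_i^T\zeta$, and apply (1) to the coordinate vectors and to all $a_i$. With probability $1-o(1)$,
$$|\zeta|^2\lesssim q,\qquad d_i^2\lesssim qb_i^2\ \text{ for all }i,\qquad|d_i|\le\ell^{-2}\ \text{ on }\mathcal I .$$

On $\mathcal I$ we have $\sinh\{e_i(\hat\theta)-d_i\}=s_i-c_id_i+O(c_id_i^2)$. Hence the negative gradient of the subsample loss at $\hat\theta+\zeta$ equals
$$\begin{aligned}&(\hat P-P)[sa1_{\mathcal I\setminus\mathcal G}]-P[sa1_{\mathcal I^c}]-(\hat P-P)[c\,aa^T1_{\mathcal G}]\zeta\\&\qquad-\hat P[cda1_{\mathcal G^c}]+P[da1_{\mathcal G^c}]+\hat P[O(cd^2)a].\end{aligned}$$
We bound the squared norms of these six terms using (S.4)–(S.6), Hölder's inequality and Markov's inequality.

- The first has expectation at most $CqP[c^21_{\mathcal G^c}]\le Cqp^{2/3}$.
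- The second is at most $CP[c^21_{\mathcal I^c}]\lesssim q^{8/3}$.
- The third is $\lesssim q^2$.
- The fourth and fifth are $\lesssim qP[c^2b^21_{\mathcal G^c}]\le Cqp^{5/12}$.
- The sixth is $\lesssim q^2P[c^2b^4]\le Cq^2$.

Since $p\ge q^2$, all six are $\lesssim qp^{5/12}$ with probability $1-o(1)$. The Hessian of the subsample loss is everywhere at least $\hat P[aa^T]$. Therefore $|\theta^+-\hat\theta-\zeta|^2\lesssim qp^{5/12}$.

Finally, the fraction of indices with $|a_i^T(\theta^+-\hat\theta)|>1$ is at most $P[1_{\mathcal I^c}]+4M|\theta^+-\hat\theta-\zeta|^2$. This proves (2). ∎

**Lemma 4.** *With $\lesssim r$ draws, one can find a point $\theta_0$, a Euclidean norm $\|\cdot\|$, and all values in a set $\mathcal J$ of at most $Mr$ observations, such that the following hold with probability $1-o(1)$.*

*(1) $|a_i^Tx|\le\|x\|$ for all $x$ and all $i\notin\mathcal J$.*

*(2) Some $\theta^\dagger$ satisfies*
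$$\max_i|a_i^T(\theta^\dagger-\hat\theta)|\le\ell^{-2},\qquad\max_i|a_i^T(\theta_0-\theta^\dagger)|\le n/2,\qquad\|\theta_0-\theta^\dagger\|^2\lesssim Q+Q^{13/35}.$$

*This takes seven steps if $\sigma\le1$, and $\lceil\ell\rceil$ steps otherwise.*

*Proof.* **Case $\sigma\le1$.** Apply Lemma 3 six times, starting with $p=1$. The exponent of $q$ in $p$ follows the recursion $x\mapsto1+5x/12$ from $x=0$. After six iterations it exceeds $1.7$. Thus the last fit $\theta_0$ and the last $\zeta$ satisfy
$$|\theta_0-\hat\theta-\zeta|^2\lesssim q^{1.7}.$$

Let $\Pi$ be the orthogonal projection onto the span of $\{a_i:i\notin\mathcal I\}$. By (S.4), its rank is $\lesssim\min(K,nq^4)$. Set $\theta^\dagger=\hat\theta+(I-\Pi)\zeta$.

Apply Lemma 3(1) to the vectors $(I-\Pi)a_i$ and to an orthonormal basis of the range of $\Pi$. This gives the first bound in (2), and also
$$|\theta_0-\theta^\dagger|^2\lesssim\min(K,nq^4)/r+q^{1.7}.$$
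In particular $|\theta_0-\theta^\dagger|\le1$. Since $|a_i|^2\le Mn$, the second bound in (2) follows.

The set $\mathcal J=\{i:b_i^8>n/r\}$ has at most $Mr$ members. One step with weight $1_{\mathcal J}$ and $\lceil2Mr\ell\rceil$ draws sees them all with probability $1-o(1)$. The norm $\|x\|=\sigma\sqrt r\,|x|$ satisfies (1). By (3.1),
$$\|\theta_0-\theta^\dagger\|^2\lesssim Q+E,\qquad E=r\sigma^2q^{1.7}.$$
Here $Q=\min(K\sigma^2,Z)$ with $Z=K^5n^{5/4}r^{-21/4}$. Clearly $E\le K\sigma^2$. Since $K\le2n^{1/4}$, we also have
$$E/Z^{13/35}=K^{59/70}n^{-3/14}\le C .$$
Hence $E\le C(Q+Q^{13/35})$.

**Case $\sigma>1$.** Here $Q=K$. Take $\mathcal J=\emptyset$ and $\theta^\dagger=\hat\theta$. We use the leave-one-out argument of Cohen et al. (2015).

Say that a list of scores *covers* $a$ if $(a^Tx)^2\le\sum_{\rm list}(a_j^Tx)^2$ for all $x$. In any list, a member not covered by the others has leverage above $1/2$. So there are at most $2K$ such members.

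In each step, draw $8K$ observations uniformly from those not yet covered, and append them to the list. By exchangeability, the expected number of uncovered observations falls by a factor of at least 4. After $\lceil\ell\rceil$ steps, none remain with probability $1-o(1)$.

Put $\|x\|^2=\sum_{\rm list}(a_j^Tx)^2$, which satisfies (1) and is a norm by (C.2). Let $\theta_0$ be the least squares fit of $\log y$ on the list. By (C.3),
$$\max_i|e_i(\hat\theta)|\le\ell/6+C.\tag{S.7}$$
Hence $\|\theta_0-\hat\theta\|^2\le\sum_{\rm list}e_j(\hat\theta)^2\lesssim K$, which gives (2). ∎

The next lemma is an inexact version of ball acceleration (Carmon et al., 2020). It uses a fixed interpolation parameter, as in Doikov (2023), and the damping of Carmon et al. (2022).

A *$\delta$-model* of $f$ at $\bar x$ is a finite convex function $\hat f$ such that $\hat f-f$ is within $\delta$ of a constant on the ball $\|x-\bar x\|\le2$.

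**Lemma 5.** *Let $f$ be finite and convex on a Euclidean space. Let $R,D\ge1$ and $0<\eta\le1$. Suppose that*
$$\|x_0-x^\dagger\|\le R,\qquad f(x_0)\le f(x^\dagger)+n,\qquad\inf f\ge f(x^\dagger)-D .$$
*Put $\Gamma=R\sqrt{12D/\eta}$ and $\delta=\eta/(32\Gamma)$. A point $x$ with $f(x)\le f(x^\dagger)+\eta$ can be found from $\delta$-models at no more than*
$$1+R^{2/3}\{3D/\eta+2\log(2n/\eta)\}$$
*adaptively chosen centres.*

*Proof.* Put $\gamma=R^{-2/3}/2$. Start from $x=v=x_0$ and $A=R^2/n$. While $A<2R^2/\eta$, do the following.

Set $\bar x=(1-\gamma)x+\gamma v$ and $A'=A/(1-\gamma)$. Take a $\delta$-model $\hat f$ at $\bar x$. Let $x'$ minimize
$$\hat f(\cdot)+\|\cdot-\bar x\|^2/(2\gamma^2A')$$
on the unit ball around $\bar x$. By the optimality conditions, $\hat f$ has a subgradient at $x'$ of the form
$$g=(\bar x-x')/(t\gamma^2A'),\qquad0<t\le1,$$
with $t=1$ unless $\|x'-\bar x\|=1$. Update
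$$A^+=(1-t)A+tA',\qquad x^+=\frac{(1-t)Ax+tA'x'}{A^+},\qquad v^+=v+\frac{x'-\bar x}\gamma .$$
Throughout, $A\le4R^2/\eta$.

Write $\Delta=f-f(x^\dagger)$ and $\Phi=A\Delta(x)+\|v-x^\dagger\|^2/2$. Initially $\Phi\le3R^2/2$. We show by induction that $\Phi\le2R^2$. Since $\Delta\ge-D$, this bound implies $\|v-x^\dagger\|\le\Gamma$.

For every $z$,
$$f(z)\ge f(x')+\langle g,z-x'\rangle-2\delta\max(1,\|z-x'\|).$$
When $\|z-x'\|\le1$, this follows from the model. Convexity of $f$ extends it along rays from $x'$.

Take $z=(1-\gamma)x+\gamma x^\dagger$. Then $x'-z=\gamma(v^+-x^\dagger)$. Its norm is at most $1+\gamma\Gamma\le2\gamma\Gamma$. Hence
$$\Delta(x')\le(1-\gamma)\Delta(x)+\gamma\langle g,v^+-x^\dagger\rangle+4\delta\gamma\Gamma .$$
Multiply by $tA'$ and use convexity at $x^+$. Since $t\gamma A'=A^+-A$ and $t\gamma A'g=v-v^+$, we obtain
$$\Phi^++\tfrac12\|v^+-v\|^2\le\Phi+4\delta\Gamma(A^+-A).$$
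The last terms sum to at most $R^2/2$, which closes the induction. Also $\Phi\ge-4DR^2/\eta$, so $\sum\|v^+-v\|^2\le\Gamma^2$.

An iteration with $t<1$ has $\|v^+-v\|=1/\gamma$, so there are at most $\gamma^2\Gamma^2=3DR^{2/3}/\eta$ of these. An iteration with $t=1$ multiplies $A$ by at least $e^\gamma$, so there are at most $1+\gamma^{-1}\log(2n/\eta)$ of these. At termination, $\Delta(x)\le2R^2/A\le\eta$. ∎

*Completion of the proof.* Work on the event of Lemma 4, and define the convex function
$$f(\theta)=\log P[\cosh e(\theta)1_{\mathcal J^c}]+\max_{i\in\mathcal J}\big(|e_i(\theta)|-\ell/5\big)_+ ,$$
where an empty maximum is zero. The second term is known exactly, and by (S.7) it vanishes at $\theta^\dagger$. Thus
$$f(\theta^\dagger)\le\log P[c]+\ell^{-2}\le C .$$
The first term of $f$ is at least $\log(1-Mr/n)\ge-1$. Also $f(\theta_0)\le f(\theta^\dagger)+n$. So Lemma 5 applies with $D\le C$, $\eta=\ell^{-2}$ and a known $R\ge1$ satisfying $R^2\lesssim1+Q$.

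One subsampling step supplies a model at any centre $\bar x$. Make $m$ draws with weights $\cosh e_i(\bar x)1_{\mathcal J^c}$, and replace the first term of $f$ by the convex function
$$\log\Big\{\frac1m\sum_{\rm draws}\frac{\cosh e_i(\theta)}{\cosh e_i(\bar x)}\Big\}.$$
The expectation of this average is proportional to $P[\cosh e(\theta)1_{\mathcal J^c}]$.

On $\|\theta-\bar x\|\le2$, each ratio lies in $[e^{-2},e^2]$. It is an $e^2$-Lipschitz function of $a_i^T(\theta-\bar x)$ that equals 1 at zero, and $a_i$ has dual norm at most 1. Symmetrization and the contraction inequality bound the expected uniform deviation of the average by $C/\sqrt m$. By the bounded differences inequality, we obtain a $C\sqrt{\ell/m}$-model with probability at least $1-n^{-2}$.

Hence $m\lesssim R^2$ suffices. Lemma 5 then uses $\lesssim1+Q^{1/3}$ steps and $\lesssim R^{8/3}\lesssim K^{4/3}\lesssim r$ draws.

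If $Q$ is at most a fixed negative power of $n$, then $\sigma\le1$ and $\|\theta_0-\theta^\dagger\|\le1$. In this case it suffices to minimize one $(\eta/2)$-model on the unit ball around $\theta_0$. This makes eight steps in all.

In either case, the output satisfies $f(\tilde\theta)\le f(\theta^\dagger)+\ell^{-2}$. In particular, $|e_i(\tilde\theta)|\le\ell/5+C$ on $\mathcal J$. Since $|\mathcal J|\le M\sqrt n$,
$$P[\cosh e(\tilde\theta)]\le e^{2/\ell^2}P[c]+Cn^{-3/10}.$$
Therefore $L(\tilde\theta)\le L(\hat\theta)+1/\ell$. ∎
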